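\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=3.25cm,right=3.25cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1]{\par\noindent{\bf #1:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\ind}{\mathrel{\perp\hspace*{-2.1mm}\perp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eff}{\mathop{\rm eff}\nolimits}
\newcommand{\TV}{\mathop{\rm TV}\nolimits}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}

\title{The cost of reducing conditional independence to ordinary independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial copula method tests whether $Y$ and $Z$ are independent given $X$ by turning each observation into a pair and applying a test of ordinary independence. It is insensitive to small errors in the conditional margins, but misses some alternatives entirely. We determine how much can be gained by using another, possibly randomized, transform which is fixed before the test data are seen and is insensitive to the margins to first order. If $X$ and the conditional margins have no atoms, every such transform, even one acting on blocks of observations, has worst-case Pitman efficiency at most $1/4$. A simple transform has efficiency exactly $1/4$ in every direction. If, as for the partial copula, $Y$ and $Z$ are transformed separately, the loss is a power of the sample size $n$. For $X$ uniform on $[0,1]^d$, correctly specified absolutely continuous margins, total dimension $D$, and $s$-H\"older conditional copula densities, the best $L^2$ separation rate is then $n^{-2s/(4s+D+2d)}$, compared with $n^{-2s/(4s+D)}$ for unrestricted tests. It becomes $n^{-2s/(4s+D+d)}$ if all observations may share a random seed. The first of these rates is attained, for every $s$, by one randomly sheared version of the partial copula. With correct margins, its two components are each independent of $X$, and they are independent of each other if and only if conditional independence holds.
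\end{abstract}

\section{Introduction}\label{intro}

The hypothesis $Y\ind Z|X$ states that the conditional law of $(Y,Z)$ given $X$ is the product of its two margins. To test it from $n$ independent and identically distributed (iid) observations with continuous real $Y$ and $Z$, Bergsma (2011) proposed to compute the conditional ranks
\begin{equation}\label{pct}
 U=F_{Y|X}(Y|X)\qquad\mbox{and}\qquad V=F_{Z|X}(Z|X),
\end{equation}
whose joint law is the partial copula, and to pass them to a test of ordinary independence. The method has two attractions. The user may choose any test of independence, and an error in just one of the two margins does no harm, because a single correct rank is already independent of everything else under the null hypothesis. Its weakness is that $U\ind V$ can hold under an alternative. In his closing section, Bergsma asked whether the association with $X$ can be removed in a more general way, and how multivariate and discrete responses should be treated.

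In this paper we optimize over the transform. We consider all ways of turning observations into pairs $(S,T)$ for a test of independence, and call these reductions. We require only a weak form of the second attraction: a small error in one margin should create no dependence between $S$ and $T$ to first order. Such a reduction will be called insensitive. There are two main findings.

Firstly, insensitivity costs three quarters of the sample. Suppose $X$ and the conditional margins have no atoms. Theorem~\ref{th-bound} shows that the infimum, over local alternatives, of the Pitman efficiency of an insensitive reduction is at most $1/4$. This is so even if the test of independence is tailored to the alternative. Theorem~\ref{th-decoy} shows that the constant is attained by hiding each response next to a simulated decoy. That construction also applies to discrete and multivariate responses.

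Secondly, much more is lost if $S$ is computed from $(X,Y)$ and $T$ from $(X,Z)$, as in~(\ref{pct}). Insensitivity then forces the association with $X$ to be removed from both, wherever the pair carries information. This does not rule out consistency. For Euclidean $X$ and correct, absolutely continuous margins, Theorem~\ref{th-shear} gives residuals $S\ind X$ and $T\ind X$ for which $S\ind T$ is equivalent to $Y\ind Z|X$. However, for uniform $X$ and H\"older alternatives, Theorem~\ref{th-rate} shows that the dimension of $X$ is counted three times in the best separation rate, or twice if the observations may share a random seed. Sections~\ref{sec-gen} and~\ref{sec-sep} treat the two findings, and Section~\ref{sec-rem} discusses their scope.

Note that the margins used by a reduction are taken to be fixed in advance, for example by estimation from other data. Our lower bounds hold even when these margins are exactly right. They are thus of a different kind from the impossibility theorem of Shah and Peters (2020) and the minimax bounds of Neykov, Balakrishnan and Wasserman (2021), which concern unrestricted tests over classes with unknown margins.

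The closest earlier work is the following. Song (2009) also used~(\ref{pct}), and Petersen and Hansen (2021) studied partial copula tests with margins estimated by quantile regression. Consistency against all alternatives has been obtained by bringing $X$ back into the second stage. Patra, Sen and Sz\'ekely (2016) and Cai, Li and Zhang (2022) test mutual independence of $U$, $V$ and $X$, and Bianchi, Elgui and Portier (2020) weight the partial copula by functions of $X$. He, Gao, Zhu and Huang (2025) test $U\ind(X,V)$, which is a reduction in our sense but not an insensitive one. Bortolato and Roma (2026) construct copula e-values which are valid if either margin is correct. Shi, Xu, Bergsma and Li (2021) and Zhang, Huang, Yang and Shao (2024) obtain doubly robust statistics by simulating from both margins. Our decoy reduction combines their double centering with the swapping of true and simulated values used for knockoffs (Cand\`es, Fan, Janson, \& Lv, 2018; see also Banerjee, 2025), and its role here is to show that the constant $1/4$ is sharp. We know of no earlier bound over all insensitive reductions.

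Several older ideas are used as well. Insensitivity is orthogonality in the sense of Neyman (1959), imposed on all covariances between functions of $S$ and of $T$ at once. The unrestricted rate in Theorem~\ref{th-rate} is the classical one for goodness of fit (Ingster, 1987; Arias-Castro, Pelletier, \& Saligrama, 2018). For the other two lower bounds in that theorem we use the chi-square contraction method of Acharya, Canonne and Tyagi (2020). They found a gap between shared and private randomness under communication and privacy constraints; see Szab\'o, Vuursteen and van Zanten (2023) for a nonparametric version. The random frequencies in our shear are akin to the random features of Rahimi and Recht (2007).

\section{An efficiency bound for general reductions}\label{sec-gen}

Reductions, and their efficiency and sensitivity, are defined in Section~\ref{sec-class}. The bound is proved in Section~\ref{sec-bound} and shown to be attained in Section~\ref{sec-decoy}. All sample spaces are standard Borel.

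\subsection{A class of reductions}\label{sec-class}

Let $\lambda$ be a law for $X$, and let $F_x$ and $G_x$ be working conditional laws for $Y$ and $Z$ given $X=x$. Put
\[
 P_0(dx,dy,dz)=\lambda(dx)F_x(dy)G_x(dz),
\]
and write $E_0$ and $\|\cdot\|$ for the expectation and the $L^2$ norm under $P_0$. For a bounded $f\ge-1$ with $E_0f=0$, let $P_f$ have density $1+f$ with respect to $P_0$. A \emph{direction} is a bounded nonzero function $h(x,y,z)$ with
\[
 E_0(h|X,Y)=E_0(h|X,Z)=0 .
\]
For small $t\neq0$, the law $P_{th}$ has the working margins and violates conditional independence.

A \emph{reduction} of block length $b\ge1$ is a possibly randomized map from $b$ observations to a pair $(S,T)$, such that $S\ind T$ when the observations are iid from $P_0$. It may depend on $P_0$ in any way. It is applied independently to $\lfloor n/b\rfloor$ disjoint blocks. The resulting pairs go to a \emph{level $\alpha$ test of independence}, by which we mean a test with rejection probability at most $\alpha$ whenever the pairs are iid from a product law.

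For $f\in L^2(P_0)$, let $\bar f=b^{-1/2}\sum_{i=1}^bf(X_i,Y_i,Z_i)$ and
\begin{equation}\label{J}
 Jf=E_0(\bar f|S,T)-E_0(\bar f|S)-E_0(\bar f|T)+E_0\bar f .
\end{equation}
Since $S\ind T$, this is the residual of $E_0(\bar f|S,T)$ after projection on the additive functions $g_1(S)+g_2(T)$. Define the \emph{efficiency} in direction $h$ and the \emph{sensitivity} by
\[
 \eff(h)=\frac{\|Jh\|^2}{\|h\|^2}\qquad\mbox{and}\qquad\sigma=\sup_a\frac{\|Ja\|}{\|a\|},
\]
where $a$ ranges over the nonzero square integrable functions of $(x,y)$ and those of $(x,z)$. The reduction is \emph{insensitive} if $\sigma=0$.

These names are justified as follows. For bounded centered $f$, a block from $P_{tf}$ has density $1+t\sqrt b\,\bar f+O(t^2)$, uniformly. Taking conditional expectations, the density of $(S,T)$ with respect to the product of its own margins is
\begin{equation}\label{expand}
 1+t\sqrt b\,Jf+O(t^2).
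\end{equation}
Take $f=h$ and $t=n^{-1/2}$. The log likelihood ratio of the pairs is then asymptotically normal with variance $\|Jh\|^2$. By the Neyman--Pearson lemma, no level $\alpha$ test of independence has limiting power above
\begin{equation}\label{power}
 \Phi\big(\sqrt{\eff(h)}\,\|h\|-z_\alpha\big),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. The test based on $\sum_ih(X_i,Y_i,Z_i)$ has limiting power $\Phi(\|h\|-z_\alpha)$. Thus $\eff(h)$ bounds the Pitman efficiency of any test of independence which follows the reduction.

Next suppose $\sigma>0$. Then $E_0[g_1(S)g_2(T)Ja]\ne0$ for some bounded centered $g_1$, $g_2$ and $a$, with $a$ a function of $(x,y)$, say. Let $t=n^{-\gamma}$ with $0<\gamma<1/2$. Under $P_{ta}$, conditional independence holds, $G_x$ is correct, and $F_x$ has uniform error $O(n^{-\gamma})$. Yet by~(\ref{expand}), the two-sided test based on the sample covariance of $g_1(S)$ and $g_2(T)$ rejects with probability tending to one. Hence $\sigma=0$ is necessary if errors of nonparametric size are to be ignored for all covariance tests, which is the aim of Bergsma (2011, Section~2.2).

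As examples, take continuous real responses and nondegenerate $X$. The partial copula has $\sigma=0$. Its efficiency is one if $h$ is a function of $(U,V)$, and zero if $h=a(X)(2U-1)(2V-1)$ with $E_0a=0$. The reduction $S=U$, $T=(X,V)$ has efficiency one in every direction, but $\sigma=1$.

\subsection{The bound}\label{sec-bound}

\begin{theorem}\label{th-bound}
Assume that $\lambda$ and all $F_x$ and $G_x$ have no atoms. Then every reduction, of any block length, satisfies
\[
 \inf_h\eff(h)\le\big(\tfrac12+3\sigma\big)^2 .
\]
In particular, the infimum is at most $1/4$ for an insensitive reduction. If $\lambda$ has no atoms and $F_x$ and $G_x$ are uniform on $r_1\ge2$ and $r_2\ge2$ points, the bound holds after multiplication by $r_1r_2/[(r_1-1)(r_2-1)]$.
\end{theorem}

The proof considers the conditional expectation, given $(S,T)$, of a contingency table of the block. Insensitivity constrains the margins of this table, and nonnegativity then limits how much its interior can vary. For a matrix $A$, let $r(A)$ and $c(A)$ be the vectors of row and column sums, $m(A)$ the sum of all entries, and $|A|$ the Euclidean (Frobenius) norm. For nonnegative $A$, let
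\[
 R(A)=r(A)c(A)^\top/m(A),\qquad R(0)=0,
\]
be the table fitted under independence.

\begin{lemma}\label{lem-table}
For nonnegative matrices $A$ and $B$ of the same size,
\begin{align}
 |A-R(A)|&\le m(A)/2,\label{t1}\\
 |R(A)+R(B)-R(A+B)|&\le\sqrt{m(A)m(B)},\label{t2}\\
 |R(A)-R(B)|&\le|r(A-B)|+|c(A-B)|+|m(A-B)|.\label{t3}
\end{align}
\end{lemma}

\begin{proof}{Proof}
We may assume that $A$ and $B$ are nonzero. For~(\ref{t1}), normalize to $m(A)=1$ and draw a cell from $A$. Let $\xi$ and $\zeta$ be the centered indicator vectors of its row and column, and let $(\xi',\zeta')$ be an independent copy. Then $A-R(A)=E\xi\zeta^\top$, and by Cauchy--Schwarz
\[
 |E\xi\zeta^\top|^2=E\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle\le|E\xi\xi^\top|\,|E\zeta\zeta^\top| .
\]
Write $r=r(A)$ and $\pi=\sum_jr_j^2$. Since $\sum_jr_j^3\ge\pi^2$,
\[
 |E\xi\xi^\top|^2=\pi-2\sum_jr_j^3+\pi^2\le\pi-\pi^2\le\tfrac14 .
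\]
The same holds for $\zeta$, which proves~(\ref{t1}).

Now write $r,c,m$ and $r',c',m'$ for the sums of $A$ and $B$. Then
\[
 R(A)+R(B)-R(A+B)=\frac{mm'}{m+m'}\Big(\frac rm-\frac{r'}{m'}\Big)\Big(\frac cm-\frac{c'}{m'}\Big)^\top .
\]
Two probability vectors are at distance at most $\sqrt2$, and $2mm'/(m+m')\le\sqrt{mm'}$, so~(\ref{t2}) follows. Finally,
\[
 R(A)-R(B)=(r-r')\frac{c^\top}m+\frac{r'}{m'}(c-c')^\top+(m'-m)\frac{r'c^\top}{m'm},
\]
which gives~(\ref{t3}) because $|c|\le m$ and $|r'|\le m'$.
\end{proof}

\begin{proof}{Proof of Theorem~\ref{th-bound}}
Split the range of $X$ into $M$ strata of equal probability. Given $X$, split the ranges of $Y$ and $Z$ into $r_1$ and $r_2$ classes of equal conditional probability. In the atomless case this is possible for all $r_1,r_2\ge2$, by embedding the spaces in $\R$ and cutting at conditional quantiles. Let $N_i$ be the $r_1\times r_2$ table of counts of those observations in the block which fall in stratum $i$, and put
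\[
 A_i=E_0(N_i|S,T),\quad B_i=E_0(N_i|S),\quad C_i=E_0(N_i|T),\quad O_i=E_0N_i .
\]
The entries of $Q_i=A_i-B_i-C_i+O_i$ are obtained by applying $\sqrt b\,J$ to the indicators of the cells. For a family $Q=(Q_i)$ of random tables, write $\|Q\|^2=\sum_iE_0|Q_i|^2$, and apply $R$ to each stratum separately.

The family $R(B)+R(C)-R(O)$ is additive in $S$ and $T$, and $Q$ is the residual of $A$ after projection on such families. Therefore
\begin{align}
 \|Q\|&\le\|A-R(B)-R(C)+R(O)\|\nonumber\\
 &\le\|A-R(A)\|+\|R(A)+R(O)-R(A+O)\|\nonumber\\
 &\qquad+\|R(B)+R(C)-R(B+C)\|+\|R(A+O)-R(B+C)\| .\label{four}
\end{align}
We bound the four terms in turn. The count $m(N_i)$ is binomial with parameters $b$ and $1/M$. By~(\ref{t1}) and Jensen's inequality, the square of the first term is at most
\[
 \tfrac14\sum_iE_0m(N_i)^2\le\tfrac14(b+b^2/M).
\]
By~(\ref{t2}), the squares of the second and third terms are at most $\sum_iE_0m(A_i)m(O_i)$ and $\sum_iE_0m(B_i)m(C_i)$. Both sums equal $b^2/M$, the latter because $S\ind T$.

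For the fourth term, note that $(A+O)-(B+C)=Q$. The row sums of the $Q_i$ arise by applying $\sqrt b\,J$ to indicators which depend on $(x,y)$ only and whose squared norms add up to one. Hence $\sum_iE_0|r(Q_i)|^2\le b\sigma^2$. The same holds for the column sums and the totals, so by~(\ref{t3}) the fourth term is at most $3\sigma\sqrt b$. Thus~(\ref{four}) gives
\begin{equation}\label{Qbound}
 b^{-1/2}\|Q\|\le\tfrac12\sqrt{1+b/M}+2\sqrt{b/M}+3\sigma .
\end{equation}

Now consider the directions
\[
 h_{ijk}=I(X\mbox{ in stratum }i)\big[I(Y\mbox{ in class }j)-r_1^{-1}\big]\big[I(Z\mbox{ in class }k)-r_2^{-1}\big].
\]
Their squared norms add up to $(1-r_1^{-1})(1-r_2^{-1})$. The table with entries $\sqrt b\,Jh_{ijk}$ is $Q_i$ with its rows and columns centered, an operation which does not increase the Euclidean norm. Consequently,
\[
 \min_{i,j,k}\eff(h_{ijk})\le\frac{\sum\|Jh_{ijk}\|^2}{\sum\|h_{ijk}\|^2}\le\frac{\|Q\|^2}{b\,(1-r_1^{-1})(1-r_2^{-1})} .
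\]
Insert~(\ref{Qbound}) and let $M\to\infty$. In the atomless case, also let $r_1,r_2\to\infty$.
\end{proof}

Note that the bound does not involve $b$. Hence, for any sequence of reductions with $\sigma\to0$, the worst-case efficiency in the atomless case has upper limit at most $1/4$, however long the blocks become.

\subsection{A reduction attaining the bound}\label{sec-decoy}

Given $(X,Y,Z)$, draw independent decoys $Y'\sim F_X$ and $Z'\sim G_X$, and two independent fair signs $\xi$ and $\zeta$. Hide the responses by setting
\[
 Y_\xi=Y,\quad Y_{-\xi}=Y',\quad Z_\zeta=Z,\quad Z_{-\zeta}=Z' .
\]
The \emph{decoy reduction} is
\begin{equation}\label{decoy}
 S=(X,Y_+,Y_-,Z_+,Z_-)\qquad\mbox{and}\qquad T=\xi\zeta .
\end{equation}
Thus $S$ specifies a $2\times2$ table containing the observation, and $T$ says on which diagonal it lies. The law of $X$ is not used.

For a law $P$ of $(X,Y,Z)$, let $P^\perp$ be the conditionally independent law with the same $(X,Y)$ and $(X,Z)$ margins. Let $\delta(P)$ be the total variation ($\TV$) distance between the law of $(S,T)$ and the product of its margins. Let $H_1(x)$ and $H_2(x)$ be the Hellinger distances of $F_x$ and $G_x$ from the true conditional margins, with the convention $H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for densities $f_1$ and $f_2$.

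\begin{theorem}\label{th-decoy}
For arbitrary $\lambda$, $F_x$ and $G_x$, the decoy reduction has the following properties.
\begin{enumerate}
\item[(i)] It is insensitive, and $\eff(h)=1/4$ for every direction $h$.
\item[(ii)] If at least one working margin is correct under $P$, then
\[
 \tfrac14\TV(P,P^\perp)\le\delta(P)\le\TV(P,P^\perp),
\]
so that $S\ind T$ if and only if $Y\ind Z|X$.
\item[(iii)] If $Y\ind Z|X$ under $P$, every level $\alpha$ test of independence applied to $n$ pairs rejects with probability at most $\alpha+\{2nE[H_1^2(X)H_2^2(X)]\}^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}{Proof}
For a function $f(x,y,z)$, put $\Delta f(S)=\frac14\sum_{i,j=\pm1}ij\,f(X,Y_i,Z_j)$. Then
\begin{equation}\label{dd}
 4T\Delta f(S)=f(X,Y,Z)-f(X,Y',Z)-f(X,Y,Z')+f(X,Y',Z').
\end{equation}

(i) Under $P_0$, the signs $(\xi,\zeta)$ are independent of $S$. Hence $S\ind T$ and
\[
 E_0(f|S,T)=\tfrac14\sum_{i,j}(1+Tij)f(X,Y_i,Z_j)=E_0(f|S)+T\Delta f(S).
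\]
Also $T$ is independent of $(X,Y,Z)$, so $Jf=T\Delta f(S)$. This vanishes if $f$ is free of $y$ or of $z$. If $f$ is a direction, the four terms in~(\ref{dd}) are orthogonal with norm $\|f\|$, so $\|Jf\|^2=\|f\|^2/4$.

(ii) Since $T$ is a fair sign, $\delta(P)=\frac12\sup_{|g|\le1}E[Tg(S)]$. Suppose that $G_x$ is correct. Then $(X,Y',Z)$ and $(X,Y',Z')$ have the same law, and $(X,Y,Z')$ has law $P^\perp$. So the mean of~(\ref{dd}) is $\int f\,d(P-P^\perp)$, and taking $g=\Delta f$ with $|f|\le1$ gives the lower bound. Under $P^\perp$, the sign $\zeta$ is independent of $(S,\xi)$, so $Tg(S)$ has mean zero. This gives the upper bound.

(iii) Given $X$, the triples $(\xi,Y_+,Y_-)$ and $(\zeta,Z_+,Z_-)$ are independent. Hence $E(T|S)=a_1a_2$, where $a_1=E(\xi|X,Y_+,Y_-)$ and $a_2=E(\zeta|X,Z_+,Z_-)$. If $f_\pm$ is the density of $(Y_+,Y_-)$ given $X$ and $\xi=\pm1$, then
\[
 E(a_1^2|X)=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2H_1^2(X),
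\]
and similarly for $a_2$. The chi-square divergence of the law of $(S,T)$ from the product of its margins is therefore $Ea_1^2a_2^2\le4EH_1^2H_2^2$. This also bounds the Kullback--Leibler divergence, and Pinsker's inequality for the $n$-fold products completes the proof.
\end{proof}

The power~(\ref{power}) is attained by the permutation test based on $\sum_iT_i\Delta h(S_i)$. Indeed, under $P_{h/\sqrt n}$ this statistic, divided by $\sqrt n$, is asymptotically normal with mean and variance $\|h\|^2/4$. Its permutation law is asymptotically centered normal with the same variance, by the combinatorial central limit theorem for bounded scores (Hoeffding, 1951). For continuous real responses with correct margins, the mean of $T\sign(Y_+-Y_-)\sign(Z_+-Z_-)$ is $E(2U-1)(2V-1)$, so Spearman's rho of the partial copula is among the coefficients which can be tested in this way.

The discrete bound in Theorem~\ref{th-bound} is sharp for $\sigma=0$ as well. Draw each decoy uniformly from the categories other than the observed one. The pairs $(Y,Y')$ and $(Z,Z')$ remain exchangeable under $P_0$, so $Jf=T\Delta f(S)$ still holds. A centered function of $Y$ now has correlation $-1/(r_1-1)$ with the same function of $Y'$, and likewise for $Z$. Squaring~(\ref{dd}) gives $\eff(h)=r_1r_2/[4(r_1-1)(r_2-1)]$ for every $h$.

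\section{Transforming the responses separately}\label{sec-sep}

A reduction is \emph{separate} if $b=1$, $S$ is computed from $(X,Y)$, and $T$ is computed from $(X,Z)$, with independent randomizations. In Section~\ref{sec-rem-ass} we relate insensitive separate reductions to the removal of association. Section~\ref{sec-shear} gives one which detects every alternative, and Section~\ref{sec-rate} shows that it has the best possible rate.

\subsection{Why association has to be removed}\label{sec-rem-ass}

Suppose a separate reduction removes association, in the sense that $S\ind X$ and $T\ind X$ under $P_0$. Then $T\ind(X,Y,S)$ and $S\ind(X,Z,T)$, so the reduction is insensitive by~(\ref{J}). The proof of the next lemma gives a converse, apart from values of $x$ at which one response is discarded.

\begin{lemma}\label{lem-local}
Consider an insensitive separate reduction. If a direction $h$ vanishes for $x$ outside a set $A$, then
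\[
 \|E_0(h|S,T)\|^2\le\lambda(A)\|h\|^2 .
\]
\end{lemma}

\begin{proof}{Proof}
Under $P_0$, let $\mu$, $\mu_x$ and $\mu_{x,y}$ be the law of $S$ and its conditional laws given $X$ and given $(X,Y)$. Define $\nu$, $\nu_x$ and $\nu_{x,z}$ in the same way for $T$. For bounded centered $g_1(S)$ and $g_2(T)$, and bounded $a(x,y)$, we have $E_0[ag_1g_2]=E_0[g_1g_2Ja]=0$. Thus, almost surely,
\[
 \int g_1\,d\mu_{X,Y}\int g_2\,d\nu_X=0 .
\]
Let $g_1$ and $g_2$ run through countable families which determine probability measures. It follows that, almost surely, $\nu_X\ne\nu$ implies $\mu_{X,Y}=\mu$. By symmetry, $\mu_X\ne\mu$ implies $\nu_{X,Z}=\nu$.

Let $B=\{x:\mu_x=\mu,\ \nu_x=\nu\}$. For $x\notin B$, the conditional law $\mu_{x,y}\otimes\nu_{x,z}$ of $(S,T)$ is free of $y$ or free of $z$, up to null sets. As $h$ is a direction, $E_0[hI(X\notin B)|S,T]=0$. For $x\in B$, the law of $(S,T)$ given $X=x$ is its unconditional law $\mu\otimes\nu$. Hence $P_0(X\in A\cap B|S,T)=\lambda(A\cap B)$, and by Cauchy--Schwarz
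\[
 E_0(h|S,T)^2=E_0[hI(X\in A\cap B)|S,T]^2\le\lambda(A)E_0(h^2|S,T).
\]
Now take expectations.
\end{proof}

Under the assumptions of Theorem~\ref{th-bound}, the worst-case efficiency of such a reduction is therefore zero.

\subsection{A sheared partial copula}\label{sec-shear}

Without randomization, removing association always hides some alternatives completely. Indeed, let $S$ and $T$ be nondegenerate functions of $(X,Y)$ and $(X,Z)$, each independent of a nondegenerate $X$. With bounded, centered, nonzero factors, $h=a(X)g_1(S)g_2(T)$ is a direction, and $E_0(h|S,T)=0$. So $(S,T)$ has the same law under $P_{th}$ as under $P_0$. We now show that randomization overcomes this.

Let $X$, $Y$ and $Z$ take values in $\R^d$, $\R^p$ and $\R^q$, and let $F_x$ and $G_x$ have Lebesgue densities. Let $U\in[0,1]^p$ and $V\in[0,1]^q$ be the transforms of $Y$ and $Z$ by the successive conditional distribution functions of $F_X$ and $G_X$ (Rosenblatt, 1952). For $p=q=1$ this is~(\ref{pct}). If the margins are correct, $U$ and $V$ are each uniform given $X$, and $Y$ and $Z$ can almost surely be recovered from $(X,U)$ and $(X,V)$.

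For each observation, draw a $p\times d$ matrix $\Omega$ by dividing a matrix of iid standard normals by the square root of an independent chi-square variable with $1/4$ degrees of freedom. For $k\in\Z^p\setminus\{0\}$, the vector $\Omega^\top k$ has the multivariate $t$ density
\begin{equation}\label{tdens}
 \pi_k(t)=c_d\,|k|^{1/4}\big(|k|^2+|t|^2\big)^{-(d+1/4)/2},\qquad t\in\R^d .
\end{equation}
The \emph{sheared partial copula transform} is
\begin{equation}\label{shear}
 S=(\Omega,W)\qquad\mbox{and}\qquad T=V,\qquad\mbox{where }W=U+\Omega X\bmod1 .
\end{equation}
Below we write $e(t)=\exp(2\pi\mathrm{i}t)$.

\begin{theorem}\label{th-shear}
Let $X$ have any law on $\R^d$, and assume that the working margins have Lebesgue densities and are correct. Then~(\ref{shear}) satisfies $S\ind X$ and $T\ind X$, and $S\ind T$ holds if and only if $Y\ind Z|X$.
\end{theorem}

\begin{proof}{Proof}
Given $(X,\Omega)$, both $W$ and $V$ are uniform, which proves the first claim. If $Y\ind Z|X$, then $V\ind(X,U,\Omega)$, so $S\ind T$. Conversely, suppose $S\ind T$, and let $\varphi(t,k,l)=E\,e(t\cdot X+k\cdot U+l\cdot V)$ for $t\in\R^d$, $k\in\Z^p$, $l\in\Z^q$. For $k\ne0$, almost surely,
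\[
 \varphi(\Omega^\top k,k,l)=E[e(k\cdot W+l\cdot V)|\Omega]=E[e(k\cdot W)|\Omega]\,E\,e(l\cdot V)=0 .
\]
The density~(\ref{tdens}) is positive and $\varphi$ is continuous in $t$, so $\varphi(t,k,l)=0$ whenever $k\ne0$. By uniqueness of Fourier transforms, $U\ind(X,V)$. Hence $Y\ind Z|X$.
\end{proof}

As with the partial copula, $Y\ind Z|X$ implies $S\ind T$ as soon as one of the two margins is correct.

\subsection{Separation rates}\label{sec-rate}

Put $D=d+p+q$, and fix $s,L>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. We consider the alternatives satisfying the following conditions.
\begin{list}{}{\setlength{\labelwidth}{2em}\setlength{\leftmargin}{2.6em}}
\item[A1:] $X$ is uniform on $[0,1]^d$, and this is also $\lambda$.
\item[A2:] The working margins have Lebesgue densities on $\R^p$ and $\R^q$ and are correct.
\item[A3:] $(X,U,V)$ has density $1+h$ on $[0,1]^D$, where $\|h\|\ge\varepsilon$ and $h$ has $s$-H\"older norm at most $L$.
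\end{list}
In A3, the partial derivatives of $h$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. We identify the data with $(X,U,V)$. Then $P_0$ is the uniform law, and $h$ is a direction by A1 and A2.

The \emph{critical radius} of a class of reductions is the infimum of those $\varepsilon$ for which some reduction in the class, followed by some level $\alpha$ test of independence, has power at least $1-\beta$ against all these alternatives. Both choices may depend on $n$, $s$ and $L$. We say that a \emph{shared seed} is allowed if a member of the class may be drawn at random, independently of the data, and then applied to every observation. In that case the test may depend on the draw and has level $\alpha$ for each draw, and its power is averaged over draws.

\begin{theorem}\label{th-rate}
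Under {\rm A1}, {\rm A2} and {\rm A3}, as $n\to\infty$ the critical radius is of exact order
\[
 n^{-2s/(4s+D+\kappa)},
\]
where
\begin{enumerate}
\item[(i)] $\kappa=0$ for insensitive reductions;
\item[(ii)] $\kappa=d$ for insensitive separate reductions with a shared seed;
\item[(iii)] $\kappa=2d$ for insensitive separate reductions without a shared seed.
\end{enumerate}
The rates in (i) and (iii) are attained by the reductions~(\ref{decoy}) and~(\ref{shear}), which do not depend on $n$, $s$ or $L$. The lower bounds hold even for tests which have level $\alpha$ under $P_0$ only.
\end{theorem}

For example, with three real variables and Lipschitz $h$, the rates are $n^{-2/7}$, $n^{-1/4}$ and $n^{-2/9}$. In the proofs, $C$ denotes constants depending only on $s,L,d,p,q,\alpha,\beta$. We use two facts about a centered Gaussian vector $g$, possibly singular. For a symmetric convex set $K$ and any $a$, we have $P(g+a\in K)\le P(g\in K)$ (Anderson, 1955). Further, $P(\max_i|g_i|\le1)\ge\prod_iP(|g_i|\le1)$ (\v Sid\'ak, 1967).
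\medskip

\begin{proof}{Proof of the lower bounds}
Let $\psi$ be smooth with support in $(0,1)$, $\int\psi=0$ and $\int\psi^2=1$. Put $m=\lceil n^{2/(4s+D+\kappa)}\rceil$ and $N=m^D$. For $j\in\{0,\ldots,m-1\}^D$, let $\psi_j(w)=\prod_{i=1}^D\psi(mw_i-j_i)$. These are directions with disjoint supports and $\|\psi_j\|^2=1/N$. For $\theta\in[-1,1]^N$, let
\[
 h_\theta=\rho\sum_j\theta_j\psi_j,\qquad\rho=c_0m^{-s}.
\]
If the constant $c_0$ is small enough, $|h_\theta|\le1$ and the H\"older norm of $h_\theta$ is at most $L$. Also $\|h_\theta\|^2=\rho^2|\theta|^2/N$.

Let $\Gamma$ be the Gram matrix of the functions $E_0(\psi_j|S,T)$. In case (i) we give the test the original data instead, so that $\Gamma$ is the Gram matrix of the $\psi_j$. The eigenvalues $\gamma_i$ of $\Gamma$ lie in $[0,1/N]$. In cases (ii) and (iii), Lemma~\ref{lem-local} gives in addition
\begin{equation}\label{trace}
 \sum_i\gamma_i\le m^{-d}.
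\end{equation}
In cases (i) and (ii), let $\mathcal E=\R^N$. In case (iii), let $\mathcal E$ be spanned by the eigenvectors with $\gamma_i\le2m^{-d}/N$, so that $\dim\mathcal E\ge N/2$ by~(\ref{trace}). In all three cases, the eigenvalues belonging to $\mathcal E$ satisfy
\begin{equation}\label{frob}
 \sum\nolimits_{\mathcal E}\gamma_i^2\le2m^{-D-\kappa}.
\end{equation}

Let $g$ be standard Gaussian on $\mathcal E$. We claim that there is a prior on $[-1,1]^N$ with
\begin{equation}\label{prior}
 E\exp(a\cdot\theta)\le E\exp(a\cdot g)\ \mbox{ for all }a\in\R^N,\qquad P(|\theta|^2<N/1600)\le2^{-N}.
\end{equation}
In cases (i) and (ii), take independent fair signs; this prior does not depend on the seed. In case (iii), take the law of $g$ conditioned on $K=[-1,1]^N$. It suffices to consider $a\in\mathcal E$, for which Anderson's inequality gives
\[
 E[\exp(a\cdot g)I(g\in K)]=\exp(|a|^2/2)P(g+a\in K)\le\exp(|a|^2/2)P(g\in K).
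\]
The coordinates of $g$ have variance at most one, so \v Sid\'ak's inequality gives $P(g\in K)\ge2^{-N}$. Moreover,
\[
 P(|g|^2<N/1600)\le\exp(N/4)\,E\exp(-400|g|^2)\le\exp(N/4)\,801^{-N/4}\le4^{-N}.
\]
This proves~(\ref{prior}).

Let $\chi^2$ be the chi-square divergence of the prior mixture of the laws of the transformed sample from its law under $P_0$. Use primes for independent copies. Applying~(\ref{prior}) first to $\theta$ and then to $\theta'$, and using~(\ref{frob}),
\begin{align*}
 1+\chi^2&=E(1+\rho^2\theta^\top\Gamma\theta')^n\le E\exp(n\rho^2\theta^\top\Gamma\theta')\le E\exp(n\rho^2g^\top\Gamma g')\\
 &=\prod\nolimits_{\mathcal E}(1-n^2\rho^4\gamma_i^2)^{-1/2}\le(1-2c_0^4)^{-1/2}.
\end{align*}
The prior average of the power is at most $\alpha+\frac12\sqrt{\chi^2}$, which is below $(\alpha+1-\beta)/2$ for small $c_0$. In case (ii) this holds for every seed, and hence on average. But a test with power $1-\beta$ at separation $\varepsilon=\rho/40$ would have average power at least $1-\beta-2^{-N}$, by~(\ref{prior}). For large $n$ this is a contradiction.
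\end{proof}

For the upper bounds we need a test of independence and an approximation result. Both are of a standard kind.

\begin{lemma}\label{lem-test}
Consider a reduction with $b=1$ for which the law of $T$ under every alternative is the same as under $P_0$. Let $\phi_j(S,T)$ be finitely many complex functions which are orthogonal under $P_0$ and satisfy $E_0(\phi_j|S)=0$. Put $v^2=\sum_j\|\phi_j\|^4>0$. For $n\ge4$, there is a level $\alpha$ test of independence with power at least $1-\beta/2$ against every alternative for which $\sum_j|E\phi_j|^2\ge Cv/n$.
\end{lemma}

\begin{proof}{Proof}
Write $\phi=(\phi_j)$. For $i\le\lfloor n/2\rfloor$, let
\[
 \eta_i=\phi(S_{2i-1},T_{2i-1})-\phi(S_{2i-1},T_{2i}),\qquad H_{ii'}={\rm Re}\,\langle\eta_i,\eta_{i'}\rangle,
\]
and reject if
\begin{equation}\label{test}
 \sum_{i<i'}H_{ii'}>\Big(\alpha^{-1}\sum_{i<i'}H_{ii'}^2\Big)^{1/2}.
\end{equation}
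Under any product law the $\eta_i$ are independent and symmetric, so multiplying them by independent fair signs preserves their law. Given the $\eta_i$, the signed left-hand side has second moment $\sum_{i<i'}H_{ii'}^2$. Chebyshev's inequality gives level $\alpha$.

Under $P_0$, the covariance matrix of $\eta_i$ is diagonal with entries $2\|\phi_j\|^2\le2v$. Under an alternative, $E\eta_i=E\phi=:\theta$, and the law of $\eta_i$ has density at most $(1+L)^2$ with respect to its null law. Hence
\[
 EH_{12}=|\theta|^2,\qquad EH_{12}^2\le Cv^2,\qquad E|\langle\eta_1,\theta\rangle|^2\le Cv|\theta|^2 .
\]
Divide~(\ref{test}) by the number of pairs $i<i'$. The left-hand side becomes a $U$-statistic with mean $|\theta|^2$ and variance at most $C(v|\theta|^2/n+v^2/n^2)$. The right-hand side has second moment at most $Cv^2/n^2$. Comparing each side with $|\theta|^2/2$ by Chebyshev's inequality proves the claim.
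\end{proof}

Let $\Pi_M$ be a tensor product of $D$ projections of $L^2[0,1]$. Each factor either truncates the Fourier series to frequencies of modulus at most $M$, or averages over $M$ equal intervals.

\begin{lemma}\label{lem-approx}
If $f$ has $s$-H\"older norm at most $L$ on $[0,1]^D$ and $\|f\|\ge\varepsilon$, then $\|\Pi_Mf\|\ge\|f\|/2$ for all integers $M\ge C\varepsilon^{-1/s}$.
\end{lemma}

\begin{proof}{Proof}
Extend functions periodically. Both one-dimensional projections $\Pi$ satisfy
\[
 \|g-\Pi g\|^2\le M\int_0^{1/M}\|g(\cdot+t)-g\|^2dt .
\]
For truncation this follows from Parseval's identity, since $M\int_0^{1/M}|e(jt)-1|^2dt\ge1$ for $|j|>M$. For averaging, write the variance on each interval as half a mean squared difference.

Let $g$ be a polynomial of degree below $s$ on each of $m\le M$ equal intervals. On each interval, the suprema of $|g|^2$ and $m^{-2}|g'|^2$ are at most $Cm$ times the integral of $|g|^2$, by equivalence of norms. Treating the points within $t$ of an endpoint separately gives $\|g(\cdot+t)-g\|^2\le Cmt\|g\|^2$ for $t\le1/m$. Hence $\|g-\Pi g\|^2\le C(m/M)\|g\|^2$.

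Taylor expansion on cubes of side $1/m$, for some $m\le C\varepsilon^{-1/s}$, gives a piecewise polynomial $f_m$ with $\|f-f_m\|\le\varepsilon/4$. Applying the preceding bound in each coordinate gives $\|f_m-\Pi_Mf_m\|\le\|f_m\|/5$ for $M\ge Cm$. Thus $\|f-\Pi_Mf\|\le\|f\|/4+\|f_m\|/5\le\|f\|/2$.
\end{proof}

\begin{proof}{Proof of the upper bounds}
Take $M=\lceil C\varepsilon^{-1/s}\rceil$ with $C$ large. Let $j\in\Z^d$, $k\in\Z^p\setminus\{0\}$ and $l\in\Z^q\setminus\{0\}$ range over vectors with coordinates of modulus at most $M$. Nothing is lost by excluding $k=0$ and $l=0$, because $h$ integrates to zero over $u$ and over $v$. We show in each case that power $1-\beta$ is reached if
\begin{equation}\label{suff}
 \varepsilon^2\ge CM^{(D+\kappa)/2}/n .
\end{equation}
This holds for large $n$ when $\varepsilon$ is a large enough multiple of $n^{-2s/(4s+D+\kappa)}$.

(i) Use the decoy reduction, with transformed decoys $U'$ and $V'$, and
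\[
 \phi_{jkl}=e(-j\cdot X)\,[e(-k\cdot U)-e(-k\cdot U')]\,[e(-l\cdot V)-e(-l\cdot V')].
\]
By~(\ref{dd}), each $\phi_{jkl}$ is $T$ times a function of $S$. Under $P_0$ they are orthogonal with squared norm $4$, so $v\le CM^{D/2}$. Their means under the alternative are the Fourier coefficients of $h$. Lemmas~\ref{lem-test} and~\ref{lem-approx} give~(\ref{suff}) with $\kappa=0$.

(ii) Split $[0,1]^d$ into $M^d$ equal cubes, and let $c(x)$ be the cube containing $x$. The seed consists of independent uniform vectors $\omega_{ic}\in[0,1]^p$, one for each cube $c$ and each $i\le r=\lceil8/\beta\rceil$. For each observation, draw a label $\iota$ uniformly from $\{1,\ldots,r\}$ and set
\[
 S=(\iota,W),\qquad W=U+\omega_{\iota,c(X)}\bmod1,\qquad T=V.
\]
For every seed this is a separate reduction which removes association. The functions $\phi_{ikl}=rI(\iota=i)e(-k\cdot W-l\cdot V)$ satisfy the conditions of Lemma~\ref{lem-test}, with $v\le CM^{(p+q)/2}$. Given the seed, their means are
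\[
 \theta_{ikl}=\sum_ce(-k\cdot\omega_{ic})h_{ckl},\qquad h_{ckl}=E_0[h\,I(X\in c)\,e(-k\cdot U-l\cdot V)].
\]
The sums $\Theta_i=\sum_{k,l}|\theta_{ikl}|^2$ are iid. With $\Pi_M$ averaging in $x$ and truncating in $(u,v)$,
\[
 E\Theta_i=\sum_{c,k,l}|h_{ckl}|^2=M^{-d}\|\Pi_Mh\|^2\ge M^{-d}\varepsilon^2/4 .
\]
A sum with independent uniform phases satisfies $E|\theta_{ikl}|^4\le2(E|\theta_{ikl}|^2)^2$. By Minkowski's inequality, $E\Theta_i^2\le2(E\Theta_i)^2$. Hence $\sum_i\Theta_i\ge rM^{-d}\varepsilon^2/8$ with probability at least $1-4/r\ge1-\beta/2$. Lemma~\ref{lem-test} now gives~(\ref{suff}) with $\kappa=d$, since $p+q+2d=D+d$.

(iii) Use~(\ref{shear}). With $B=[-\frac14,\frac14]^d$, let
\[
 \phi_{jkl}=\frac{2^d\,I(\Omega^\top k\in j+B)}{\pi_k(\Omega^\top k)}\,e(-k\cdot W-l\cdot V).
\]
Under $P_0$, the variables $\Omega$, $W$ and $V$ are independent, and the last two are uniform. So $E_0(\phi_{jkl}|S)=0$, and functions with different $(k,l)$ are orthogonal. Those with the same $(k,l)$ and different $j$ have disjoint supports. By~(\ref{tdens}),
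\[
 \|\phi_{jkl}\|^2=4^d\int_{j+B}\frac{dt}{\pi_k(t)}\le CM^{d+1/4}|k|^{-1/4}.
\]
As $\sum_k|k|^{-1/2}\le CM^{p-1/2}$, we obtain $v^2\le CM^{D+2d}$. Integrating first over $\Omega$ shows that, under the alternative,
\[
 E\phi_{jkl}=E_0[w(X)\,h\,e(-j\cdot X-k\cdot U-l\cdot V)],
\]
where
\[
 w(x)=2^d\int_Be(-t\cdot x)\,dt=\prod_{i=1}^d\frac{\sin(\pi x_i/2)}{\pi x_i/2}.
\]
These means are the Fourier coefficients of $wh$. The function $w$ is smooth and lies between $(2/\pi)^d$ and $1$ on $[0,1]^d$. Lemma~\ref{lem-approx}, applied to $wh$ with adjusted constants, gives $\sum|E\phi_{jkl}|^2\ge\varepsilon^2/C$. Lemma~\ref{lem-test} gives~(\ref{suff}) with $\kappa=2d$.
\end{proof}

\section{Remarks}\label{sec-rem}

The losses found here come from asking for two things at once. Insensitivity alone costs no local power, since the optimal statistic $\sum_ih(X_i,Y_i,Z_i)$ keeps mean zero when one margin is perturbed. Reduction to ordinary independence alone costs nothing either, as the pair $S=U$, $T=(X,V)$ shows. In the continuous settings above, having both costs a factor of four, and having both with separate residuals costs a power of $n$. These are worst-case statements. In directions for which the conditional copula does not depend on $x$, the partial copula is fully efficient.

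Some questions remain. Firstly, we do not claim that the term $3\sigma$ in Theorem~\ref{th-bound} is optimal, and the exact trade-off between efficiency and positive sensitivity is unknown. Secondly, estimating the margins from the whole test sample makes the transformed pairs dependent, and such procedures are outside our class. Thirdly, Theorem~\ref{th-rate} measures power at correct margins. It would be useful to know how accurately the margins must be estimated for the sheared transform to keep its rate.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Acharya, J., Canonne, C. L., \& Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on Information Theory, 66}, 7835--7855.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society, 6}, 170--176.
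\item Arias-Castro, E., Pelletier, B., \& Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. \emph{Journal of Nonparametric Statistics, 30}, 448--471.
\item Banerjee, B. (2025). Conditional independence testing using exchangeable pairs. arXiv:2509.10817.
\item Bergsma, W. P. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.
\item Bianchi, P., Elgui, K., \& Portier, F. (2020). Conditional independence testing via weighted partial copulas and nearest neighbors. arXiv:2006.12839.
\item Bortolato, E., \& Roma, E. (2026). Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837.
\item Cai, Z., Li, R., \& Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. \emph{Journal of Machine Learning Research, 23}.
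\item Cand\`es, E., Fan, Y., Janson, L., \& Lv, J. (2018). Panning for gold: `Model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B, 80}, 551--577.
\item He, C., Gao, Y., Zhu, L., \& Huang, J. (2025). From conditional to unconditional independence: Testing conditional independence via transport maps. arXiv:2504.09567.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics, 22}, 558--566.
\item Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory of Probability and Its Applications, 31}, 333--337.
\item Neykov, M., Balakrishnan, S., \& Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Annals of Statistics, 49}, 2151--2177.
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (Ed.), \emph{Probability and statistics} (pp.\ 213--234). Wiley.
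\item Patra, R. K., Sen, B., \& Sz\'ekely, G. J. (2016). On a nonparametric notion of residual and its applications. \emph{Statistics and Probability Letters, 109}, 208--213.
\item Petersen, L., \& Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. \emph{Journal of Machine Learning Research, 22}.
\item Rahimi, A., \& Recht, B. (2007). Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems, 20}.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics, 23}, 470--472.
\item Shah, R. D., \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics, 48}, 1514--1538.
\item Shi, C., Xu, T., Bergsma, W., \& Li, L. (2021). Double generative adversarial networks for conditional independence testing. \emph{Journal of Machine Learning Research, 22}.
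\item \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association, 62}, 626--633.
\item Song, K. (2009). Testing conditional independence via Rosenblatt transforms. \emph{Annals of Statistics, 37}, 4011--4045.
\item Szab\'o, B., Vuursteen, L., \& van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Annals of Statistics, 51}, 909--934.
\item Zhang, Y., Huang, L., Yang, Y., \& Shao, X. (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.
\end{list}

\end{document}
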